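\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Hybrid Combinatorial Bandits without a Bias Bound:\\ The Optimal Price of Unknown Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

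\begin{document}
\maketitle

\begin{abstract}
Hybrid algorithms for combinatorial multi-armed bandits with probabilistically triggered arms (CMAB-T) use offline data to reduce online regret. They require an upper bound on the bias of the data, which is regarded as necessary because of an impossibility theorem for ordinary bandits. We show that combinatorial bandits can benefit from offline data without such a bound, and we determine what its absence costs. Consider $m$ base arms, at most $K$ triggerable arms per action, and a long horizon $T$. With independent arms and enough offline data, our audited CUCB algorithm has regret $\tO(\sqrt{mT})$ if the data are unbiased, and it keeps the minimax online rate $\tO(\sqrt{mKT})$ under any bias. It needs only the standard approximation oracle. For general arms, the price of the unknown bias is an additive $\sqrt{mdT}$, where $d\in[1,K]$ measures the correlation between arms and is also unknown to the algorithm. Lower bounds show that this price, and the whole trade-off between the unbiased and the worst case, are optimal up to logarithmic factors. With a stronger oracle, the algorithm adapts to the entire sorted vector of biases. For example, if $s\le K$ unidentified independent arms have shifted arbitrarily, it attains the optimal regret $\tO(\sqrt{msT})$.
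\end{abstract}

\section{Introduction}

Routing, matching, ranking and influence maximization all ask a learner to choose a combination of items and then learn from the items that the choice exposes. Combinatorial multi-armed bandits with probabilistically triggered arms (CMAB-T) model these tasks \citep{chen2016,wang2017}. In the \emph{online setting}, with $m$ base arms of which an action can trigger at most $K$, the CUCB algorithm has regret $\tO(\sqrt{mKT})$ over $T$ rounds. This rate cannot be improved in the worst case, even for independent arms.

Logged data can remove much of this cost. The \emph{offline setting} relies on logs alone \citep{liu2025} and has no way to notice that the environment has changed. The \emph{hybrid setting} combines logs with interaction. \citet{zhou2025} formulated hybrid CMAB-T and gave an algorithm that improves on CUCB when the logs are plentiful and nearly unbiased. \citet{cheung2024} obtained related results without probabilistic triggering.

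Both algorithms must be given a valid bound $V$ on the difference between the offline and online means. This is hard to supply, since it concerns an environment that has not been observed yet. A bound that is too small can cause linear regret, and one that is too large wastes the data. The assumption is justified by a two-armed example of \citet{cheung2024}: without $V$, a polynomial gain on unbiased data forces a polynomial loss on biased data. \citet[Remark~1]{zhou2025} conclude that some knowledge of the bias is necessary, and they leave the case of unknown $V$ as an open direction.

The two-armed example leaves room for a different answer when $K$ is large. A round then reveals up to $K$ outcomes, and testing a proposed $K$-dimensional mean takes about $\sqrt K$ times fewer samples than estimating it. The difficulty is to turn this into a regret bound. There are exponentially many actions, and they are accessible only through an approximation oracle. The errors that hide the best action may be scattered over many played actions, with none of them showing a detectable signal. The test must also tolerate harmless bias, and its noise level depends on unknown correlations and triggering probabilities.

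We address two questions:

\textit{(1) Can offline data of unknown bias lower the order of the regret in CMAB-T, while the worst-case online rate is preserved?}

\textit{(2) How much regret does a learner have to pay for not knowing the bias?}

Our contributions are as follows.

\textbf{Problem Formulation.} We study hybrid CMAB-T with no bias bound, under the usual monotonicity and smoothness conditions. We identify the quantity that decides both questions, the \emph{dependence number} $d\in[1,K]$. It equals $1$ for independent arms and $K$ when all arms of an action are copies of one fair coin.

\textbf{Algorithm Design.} We propose \emph{audited CUCB}. It adds a small exploration bonus to the offline means and repeats each chosen action for a random, heavy-tailed number of rounds. The repetitions test the offline means jointly, and the test results set the size of the bonus. The algorithm knows neither the bias nor $d$.

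\textbf{Theoretical Analysis.} With the standard oracle, audited CUCB matches the worst-case gap-independent rate of hybrid CUCB up to an additive $\sqrt{mdT}$, logarithmic factors and a lower-order term (Theorem~\ref{thm:standard}). For independent arms and ample unbiased data, this beats the minimax online rate by a factor $\sqrt K$. With a stronger oracle, the algorithm also adapts to how many arms have shifted and by how much (Theorem~\ref{thm:profile}).

\textbf{Lower Bounds.} Let $R_0$ be an algorithm's regret with unbiased data and $R_1$ its regret with arbitrary data. We prove that $R_0R_1=\Omega(mT\sqrt{Kd})$ unless $R_1$ is linear (Theorem~\ref{thm:lower}), and our algorithm attains this curve. For independent arms, every algorithm is matched in worst-case regret by one tuning of ours on all bias profiles at once, up to the same logarithmic and lower-order terms (Corollary~\ref{cor:complete}).

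\section{Related Work}

\textbf{Online Bandits.} \citet{chen2016} introduced CMAB-T, and \citet{wang2017} proved the $\tO(\sqrt{mKT})$ bound under the smoothness condition used here. For linear rewards, \citet{kveton2015} gave nearly matching bounds, and \citet{ye2025} reduced the logarithmic factors for cardinality constraints. \citet{degenne2016} showed how the covariance of the arms affects gap-dependent regret. For special rewards such as cascading bandits, variance-aware algorithms remove the polynomial dependence on $K$ without offline data \citep{liu2022}. Our gain over online learning concerns problems where this dependence is unavoidable, as it is for additive rewards.

\textbf{Offline Bandits.} \citet{liu2025} analyze a pessimistic algorithm for CMAB-T under coverage conditions. \citet{sentenac2025} study the passage from pessimism to optimism in ordinary bandits. In both works the logs come from the target environment.

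\textbf{Hybrid Bandits.} \citet{shivaswamy2012} treated unbiased history, and \citet{zhang2019} studied warm starts from possibly misaligned data. The closest works are \citet{cheung2024} and \citet{zhou2025}. We use their model, their water-filling level $\tau_*$, and their device of capping an index by the online confidence bound. Recent work on Thompson sampling also assumes a known bias bound \citep{li2026}.

\textbf{Untrusted Hints and Testing.} \citet{lattimore2015} found the cost of favoring one arm in an ordinary bandit. Our trade-off has the same form as his when $K=1$. \citet{cutkosky2022} showed that a hint for the best action can be used for free in linear bandits on the unit ball, by exploiting the geometry of the ball. \citet{bhattacharyya2024} used the gap between testing and estimation to learn Gaussians from imperfect advice, in a non-interactive model. We also borrow several tools. Randomly scheduled checks of geometric lengths come from non-stationary bandits \citep{auer2019,wei2021}. Bonuses of order $1/n$ appear in \citet{lee2025}. Inner products of independent samples are classical test statistics \citep{chenqin2010}, and our lower bound uses Ingster's mixture method \citep{ingster2003}.

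\section{Problem Setup}

We use the hybrid CMAB-T model of \citet{zhou2025}. The outcomes of $m$ base arms follow an unknown distribution $D^{\mathrm{on}}$ on $[0,1]^m$ with mean $\mu$. Each of the $T$ rounds has three steps.

\textit{1.} The learner chooses an action $S\in\mathcal S$.

\textit{2.} Independently of the past, the environment draws $X\sim D^{\mathrm{on}}$ and a triggered set $\tau\sim D^{\mathrm{trig}}(S,X)$.

\textit{3.} The learner sees $\tau$ and $(X_i)_{i\in\tau}$, and earns a reward with mean $r_S(\mu)$.

Let $p_i^S$ be the probability that $S$ triggers arm $i$, and let $\tilde S=\{i:p_i^S>0\}$. The learner knows $T$ and an integer $K\in[1,m]$ with $|\tilde S|\le K$ for all $S$. As usual, $\E[X_i\mid i\in\tau]=\mu_i$ for every $S$ and $i\in\tilde S$. The functions $r_S:[0,1]^m\to[0,\infty)$ are uniformly bounded, and $\opt(u)=\sup_S r_S(u)$.

Before the first round, the learner receives $N_i$ independent offline observations of each arm $i$. They lie in $[0,1]$ and have mean $\mu_i^{\mathrm{off}}$. Their amount is summarized by the number $\tau_*>0$ that solves
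\[
\textstyle\sum_{i\in[m]}(\tau_*-N_i)_+=KT .
\]
This is the value of the linear program in \citet{zhou2025}. It is at least $\max\{KT/m,\min_iN_i\}$.

\textbf{Unknown bias.} We write $V_i=|\mu_i^{\mathrm{off}}-\mu_i|$. The learner has no information about $V$. For a vector $v$, let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its sorted entries. We call $(V_{(j)})_j$ the \emph{bias profile}.

\textbf{Oracles.} The standard $(\alpha,\beta)$-approximation oracle takes $u\in[0,1]^m$. With probability at least $\beta$ it returns an action with $r_S(u)\ge\alpha\opt(u)$.

Theorem~\ref{thm:profile} uses a \emph{budgeted} oracle. Its input is a base vector $w$ and a raised vector $w^k$ for each $k$ in a set $\cK$ of integers. A \emph{labeling} $G=(G_k)_{k\in\cK}$ consists of disjoint sets of arms with $|G_k|\le k$. It defines a vector $u(G)$ that equals $w^k$ on $G_k$ and $w$ elsewhere. With probability at least $\beta$, the oracle returns a pair $(S,G)$ with $r_S(u(G))\ge\alpha\max_{G'}\opt(u(G'))$. This is only a computational assumption: one can call the standard oracle on every labeling and keep the pair of highest value. For additive rewards over a matroid, making one parallel copy of each arm per label reduces the task to weighted matroid intersection, which takes polynomial time \citep{schrijver2003}.

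\begin{definition}[Approximation regret and gaps]
$\Reg(T)$ is $\alpha\beta T\opt(\mu)$ minus the expected total reward. The gap of an action is $\Delta_S=(\alpha\opt(\mu)-r_S(\mu))_+$, and $\Delta_{\min}=\inf\{\Delta_S:\Delta_S>0\}$.
\end{definition}

We assume the two conditions of \citet{wang2017}.

\begin{condition}[Monotonicity]\label{cond:mono}
If $u\le u'$ coordinatewise, then $r_S(u)\le r_S(u')$ for all $S$.
\end{condition}

\begin{condition}[1-Norm TPM Bounded Smoothness]\label{cond:tpm}
There is $B>0$ such that $|r_S(\mu)-r_S(u)|\le B\sum_ip_i^S|\mu_i-u_i|$ for all $S$ and all $u\in[0,1]^m$.
\end{condition}

The next quantity appears only in the analysis.

\begin{definition}[Dependence number]
For a play of $S$, let $\xi_i=\I\{i\in\tau\}(X_i-\mu_i)$. Define
\[
\Gamma^S_{ij}=\frac{4\,\E[\xi_i\xi_j]}{\sqrt{p_i^Sp_j^S}}\quad(i,j\in\tilde S),
\qquad
d=\max\Big\{1,\ \sup_S\max_{i\in\tilde S}\sum_{j\in\tilde S}(\Gamma^S_{ij})^2\Big\}.
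\]
\end{definition}

Since $\E\xi_i^2\le p_i^S/4$, we have $|\Gamma_{ij}^S|\le1$ and $1\le d\le K$. We speak of \emph{independent arms} when the outcomes are independent and arms are triggered one at a time, with each choice depending only on the action, the outcomes already revealed and external randomness. This covers independent semi-bandits, cascades and independent-cascade diffusion. Conditioning on the moment when the later of two arms is triggered gives $\E[\xi_i\xi_j]=0$ for $i\ne j$. Hence $d=1$ for independent arms.

\section{The Audited CUCB Algorithm}

\begin{algorithm}[t]
\caption{Audited CUCB}
\label{alg}
\begin{algorithmic}[1]
\Require offline data, $T$, $K$, trust parameter $\rho\ge1$, scale set $\cK$, oracle
\State For each arm with $N_i\ge\tau_*/2$, let $z_i$ be its offline sample mean and mark it \emph{trusted}
\State $T_i\gets0$, \ $n_{k,i}\gets0$, \ $W_k\gets0$ for all $i\in[m]$, $k\in\cK$
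\For{epoch $t=1,2,\ldots$, until $T$ rounds have been played}
  \State $\UCB_i\gets\min\{1,\hat\mu_i+\sqrt{L/T_i}\}$ for all $i$ \Comment{$=1$ if $T_i=0$}
  \For{$k\in\cK$}
    \State $F_k\gets$ number of flagged arms with $f_i\le\bar n_k$
    \State $\theta_k\gets\min\{k,\max\{\sqrt k,F_k,W_k\}\}$, \quad $\lambda_k\gets\theta_k/(k\varepsilon_k)+kL^3$
  \EndFor
  \State For trusted $i$: $w_i\gets\min\{\UCB_i,z_i\}$ and $w_i^k\gets\min\{\UCB_i,\,z_i+\lambda_k/(n_{k,i}+1)\}$ \label{line:index}
  \State For all other $i$: $w_i\gets\UCB_i$ and $w_i^k\gets\UCB_i$
  \State Obtain $(S,G)$ from the oracle, and draw a block length $M$ from \eqref{eq:M}
  \State Play $S$ for blocks $0,1,\ldots,2L$ of $M$ rounds each. After every observation of an arm $i$, update its online count $T_i$ and online mean $\hat\mu_i$. If $i$ is trusted and $|\hat\mu_i-z_i|>2\sqrt{L/T_i}$, then \emph{flag} it: set $f_i\gets T_i$ and never trust it again
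  \State $c_i\gets$ number of observations of arm $i$ in block $0$
  \For{$k\in\cK$}
    \State $n_{k,i}\gets n_{k,i}+1$ for each $i\in G_k$ triggered in the first round of the epoch
    \State $A\gets\{i\in G_k:\ i\text{ was trusted at the end of block }0,\ 2kL\le c_i\le\bar n_k\}$ \label{line:A}
    \State $Z^b_i\gets c_i^{-1/2}\sum_{\text{rounds of block }b}\I\{i\in\tau\}(X_i-z_i)$ for $i\in A$ and $1\le b\le2L$
    \State $\mathrm{score}\gets\frac{64}{L}\times$ the $\lceil L/500\rceil$-th largest of $|\langle Z^{2j-1},Z^{2j}\rangle|$, $j=1,\ldots,L$
    \State $W_k\gets\max\{W_k,\mathrm{score}\}$ \label{line:W}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has a trust parameter $\rho\ge1$. The default is $\rho=1$; larger values accept more worst-case regret in exchange for less regret on good data. Let $L=\lceil C_0\log(2mT)\rceil$ for a sufficiently large absolute constant $C_0$, and put
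\[
\varepsilon_k=\rho\sqrt{\frac m{kT}},\qquad \bar n_k=\frac{10L}{\varepsilon_k^2}\qquad(1\le k\le K).
\]
With $J=\lceil\log_2T\rceil$, block lengths are drawn independently from
\begin{equation}\label{eq:M}
\Pr(M=2^j)=2^{-j-1}\quad(0\le j<J),\qquad \Pr(M=2^J)=2^{-J}.
\end{equation}
There are two versions. The \emph{standard version} takes $\cK=\{K\}$, calls the standard oracle on $w^K$, and always sets $G_K=[m]$. The \emph{budgeted version} lets $\cK$ consist of $K$ and the smaller powers of two, and it calls the budgeted oracle. Each makes one oracle call per epoch.

We explain the standard version, ignoring logarithms and the subscript $K$. Let $\delta_i=|z_i-\mu_i|$. The bonus $\lambda/(n_i+1)$ in Line~\ref{line:index} costs about $m\lambda$ over the whole run. It can be too small to make the index optimistic. However, the amount by which it underestimates an action is at most about $\lambda^{-1}\sum_in_i\delta_i^2$. So we need to control only one sum of squares, rather than each error separately.

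The audit in Lines~\ref{line:A}--\ref{line:W} does this. An action with $q=\sum_ip_i^S\delta_i^2$ produces a signal of size $\theta$ once the block length reaches $\theta/q$. By \eqref{eq:M}, this has probability about $q/\theta$. The detection probabilities therefore add up over epochs in the same way as $\sum_in_i\delta_i^2$ grows, however the errors are scattered over actions. The expected length of an epoch is only polylogarithmic.

The statistic has noise of order $\sqrt{Kd}$, so on unbiased data $\theta$ stays at this level. The bonus then costs $m\theta/(K\varepsilon)=\sqrt{mdT}/\rho$. Taking absolute values lets the algorithm treat noise as if it were signal, which is why it need not know $d$. Finally, the cutoff $\bar n_k$ keeps long audits from reacting to harmless errors, and flagging keeps a few large errors from inflating the bonus of every arm.

\section{Theoretical Analysis}

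We first give the guarantee with the standard oracle, then the bound that adapts to the bias profile, and then the lower bounds. All proofs are in the appendix. The notation $\tO$ hides an absolute constant times $\log^6(2mT)$.

\subsection{Bound with the Standard Oracle}

\begin{theorem}[Regret without a Bias Bound]\label{thm:standard}
Under Conditions~\ref{cond:mono} and~\ref{cond:tpm}, for every $\rho\ge1$, the standard version satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le B\cdot\tO\Big(\Phi_\rho(V)+\frac{KT}{\sqrt{\tau_*}}+\frac{\sqrt{mdT}}{\rho}+mK\Big),
\quad
\Phi_\rho(V)=\min\Big\{T\sum_{j=1}^KV_{(j)},\ \rho\sqrt{mKT}\Big\}.
\end{equation}
Whatever the offline data, it also satisfies
\begin{equation}\label{eq:safe}
\Reg(T)\le\tO\Big(\min\Big\{\rho B\sqrt{mKT},\ \frac{\rho^2B^2mK}{\Delta_{\min}}+B\Big\}\Big).
\end{equation}
\end{theorem}

Take $\rho=1$ and $B=1$. Then \eqref{eq:safe} recovers the gap-independent and $\Delta_{\min}$-dependent rates of CUCB, up to logarithmic factors, on every instance. Independence is not needed for this.

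To compare with \citet[Theorem~2]{zhou2025}, suppose their algorithm is told that all biases are at most $v$. Over such instances, the leading order of their bound is
\[
\min\{\sqrt{mKT},\ KT/\sqrt{\tau_*}+KTv\}.
\]
Because $KT/\sqrt{\tau_*}\le\sqrt{mKT}$, the first two terms of \eqref{eq:main} are at most twice this. We therefore obtain the same rate for all $v$ at once, at an additive cost of $\sqrt{mdT}+mK$. In particular, with independent arms, unbiased data, $N_i\ge K^2T/m$ and $T\ge mK^2$, the regret is $\tO(\sqrt{mT})$. This answers question~(1).

\subsection{Adapting to the Bias Profile}

A distribution shift may affect only a few arms. A single large shift already saturates $\Phi_\rho$, as it does the bound above. The next theorem removes this weakness.

\begin{theorem}[Profile-Adaptive Regret]\label{thm:profile}
Under Conditions~\ref{cond:mono} and~\ref{cond:tpm}, for every $\rho\ge1$, the budgeted version satisfies
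\[
\Reg(T)\le B\cdot\tO\Big(\Psi_\rho(V)+\frac{KT}{\sqrt{\tau_*}}+\frac{\sqrt{mdT}}{\rho}+mK\Big),
\qquad
\Psi_\rho(V)=\sum_{j=1}^K\min\Big\{TV_{(j)},\ \rho\sqrt{\frac{mT}{j}}\Big\}.
\]
\end{theorem}

We always have $\Psi_\rho\le2\Phi_\rho$. If only $s\le K$ arms have shifted, then $\Psi_1(V)\le2\sqrt{msT}$. The factor $K$ in the online rate is then replaced by $s+d$, although the algorithm knows neither $s$ nor which arms have shifted. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Offline data & CUCB & Hybrid CUCB ($V$ given) & Audited CUCB ($V$ unknown)\\
\midrule
Unbiased & $\sqrt{mKT}$ & no $\sqrt T$ term & $\sqrt{mT}$\\
All biases at most $v$ & $\sqrt{mKT}$ & $\min\{KTv,\sqrt{mKT}\}$ & $\sqrt{mT}+\min\{KTv,\sqrt{mKT}\}$\\
$1\le s\le K$ shifted arms & $\sqrt{mKT}$ & $\sqrt{mKT}$ & $\sqrt{msT}$ (budgeted version)\\
Arbitrary & $\sqrt{mKT}$ & $\sqrt{mKT}$ & $\sqrt{mKT}$\\
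\bottomrule
\end{tabular}
\caption{Stated gap-independent bounds, up to logarithms, for independent arms, $B=\rho=1$, $N_i\ge T^2$ and $T\ge mK^2$.}
\label{tab}
\end{table}

\subsection{Lower Bounds}

Let $\mathcal P(V,d)$ be the class of instances with the following properties. There are $m$ Bernoulli arms. Actions are sets of at most $K$ arms, exactly these arms are triggered, and the reward is their sum, so $B=1$. The dependence number is at most $d$, and the $j$-th largest bias is at most $V_{(j)}$ for every $j$.

For an algorithm $\cA$, let $\cR_\cA(V,d)$ be the supremum of its regret over $\mathcal P(V,d)$, with $\alpha=\beta=1$. The algorithm knows the action set and has unlimited computation. It may even know the offline distribution exactly.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $m\ge3K$ and $c_*=1/800$. The following hold for every algorithm $\cA$, every $V\in[0,1]^m$ and all integers $1\le d\le s\le K$.
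\begin{enumerate}
\item[(a)] $\cR_\cA(V,1)\ge c_*\min\{sTV_{(s)},\sqrt{msT}\}$.
\item[(b)] For every $\rho>0$, if $\cR_\cA(0,d)\le c_*\sqrt{mdT}/\rho$, then $\cR_\cA(V,d)\ge c_*\min\{sTV_{(s)},\rho\sqrt{msT}\}$.
\end{enumerate}
The instances used in (a), and in (b) when $d=1$, have independent arms.
\end{theorem}

Put $R_0=\cR_\cA(0,d)$ and $R_1=\cR_\cA(\mathbf 1,d)$. Part (b) with $s=K$ shows that
\[
R_1\ge c_*KT\qquad\text{or}\qquad R_0R_1\ge c_*^2\,mT\sqrt{Kd}.
\]
With $N_i\ge T^2$, Theorem~\ref{thm:standard} gives $R_0=\tO(\sqrt{mdT}/\rho+mK)$ and $R_1=\tO(\rho\sqrt{mKT})$. It therefore traces this curve as $\rho$ varies, for all $d$ at once. In particular, for long horizons, keeping the minimax rate $\sqrt{mKT}$ forces regret of order $\sqrt{mdT}$ on some unbiased instance. This answers question~(2).

The result also marks the reach of the impossibility phenomenon of \citet{cheung2024}. When $d=K$, which includes ordinary bandits, the minimax order cannot be improved for free. When $d<K$, it can be improved by a factor $\sqrt{K/d}$, up to logarithms.

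For independent arms we obtain optimality on all bias profiles simultaneously.

\begin{corollary}[Optimality on All Profiles]\label{cor:complete}
Let $m\ge3K$ and $N_i\ge T^2$ for all $i$. For every algorithm $\cA$ there is a $\rho\ge1$ such that the budgeted version $\cA_\rho$, run with an exact oracle, satisfies
\[
\cR_{\cA_\rho}(V,1)\le(1+\log K)\cdot\tO\big(\cR_\cA(V,1)+mK\big)\qquad\text{for every }V\in[0,1]^m .
\]
\end{corollary}

\section{Conclusion}

Offline data can lower the order of the regret in CMAB-T without any bias bound and without losing the minimax online rate. The price of the unknown bias is $\sqrt{mdT}$, and audited CUCB attains the optimal trade-off between unbiased and arbitrary data with the standard oracle.

Our optimality statements are worst-case over action sets and concern expected regret. They hold up to logarithmic factors and an additive $mK$. The constants are large and we report no experiments, so the algorithm would need tuning before practical use. We do not know whether the profile-adaptive bound can be reached with polynomially many calls to the standard oracle. Sharp gap-dependent savings under unknown bias also remain open.

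\newpage
\appendix
\section*{Appendix}

\section{Technical Lemmas}

Throughout, $C$ and $c$ denote positive absolute constants that do not depend on $C_0$ and may change from line to line. We take $C_0$ large enough that $L\ge1000$. For the analysis we let the algorithm complete $T$ epochs, continuing past the horizon. This run contains the first $T$ rounds and has at most $6LT^2$ rounds.

Call an arm \emph{covered} if $N_i\ge\tau_*/2$. Put $\delta_i=|z_i-\mu_i|$ for covered arms and $\delta_i=0$ for the others. All histories include the offline data, so they determine $\delta$. We write $S_t$, $G_{t,k}$ and $M_t$ for the choices in epoch $t$.

\begin{lemma}[Counting]\label{lem:count}
Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted to a filtration, with conditional means $y_1,y_2,\ldots$. With probability at least $1-2e^{-L/2}$, for all $t$,
\[
\sum_{s\le t}Y_s\le2\sum_{s\le t}y_s+L
\qquad\text{and}\qquad
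\sum_{s\le t}y_s\le2\sum_{s\le t}Y_s+L .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_s(Y_s-2y_s)$ and $\exp\sum_s(y_s/2-Y_s)$ are supermartingales. Apply Ville's maximal inequality to each.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $Y$ be a finite sum of independent variables, each within $b$ of its mean. If $|\E Y|\ge b>0$, then $\Pr(|Y|\ge|\E Y|/2)\ge1/11$.
\end{lemma}

\begin{proof}
Let $a=\E Y$ and $v=\operatorname{Var}Y$. Independence gives $|\E(Y-a)^3|\le bv$ and $\E(Y-a)^4\le3v^2+b^2v$. Therefore
\[
\E Y^4\le a^4+11a^2v+3v^2\le6(\E Y^2)^2 .
\]
The Paley--Zygmund inequality gives $\Pr(Y^2\ge\E Y^2/4)\ge(3/4)^2/6>1/11$. Finally, $\E Y^2\ge a^2$.
\end{proof}

The next lemma describes one audit. Its lower bound does not involve $d$.

\begin{lemma}[One audit]\label{lem:audit}
Fix an epoch with action $S$ and a scale $k$, and condition on the history through block $0$. Suppose $\pi_i:=Mp_i^S/c_i\in[1/4,3]$ for all $i\in A$, and put $Q=\sum_{i\in A}c_i\delta_i^2$. With probability at least $1-2e^{-cL}$,
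\begin{equation}\label{eq:audit}
\mathrm{score}\le\frac{C(\sqrt{kd}+Q)}{L},
\qquad\text{and}\qquad
\mathrm{score}\ge\frac QL\ \text{ if }Q\ge16\sqrt k .
\end{equation}
\end{lemma}

\begin{proof}
We have $|A|\le k$ in both versions, because $A\subseteq G_k\cap\tilde S$. The vectors $Z^b$ are independent and identically distributed. Let $Z,Z'$ be two of them, and put $\nu=\E Z$ and $\sigma=\|\nu\|^2$. Then $\sigma=\sum_{i\in A}\pi_i^2c_i\delta_i^2\in[Q/16,9Q]$.

\emph{Upper bound.} Write $Z=P+R$, where
\[
P_i=c_i^{-1/2}\sum_{\text{rounds}}\xi_i,\qquad
R_i=c_i^{-1/2}(\mu_i-z_i)\sum_{\text{rounds}}\I\{i\in\tau\}.
\]
Since $\E[P_iP_j]=\sqrt{\pi_i\pi_j}\,\Gamma^S_{ij}/4$, we have $\|\E PP^\top\|_F\le\sqrt{kd}$. Since $Mp_i^S\ge1$ on $A$, the binomial second moment gives $\E\|R\|^2\le2\sigma$. Now $ZZ^\top\preceq2PP^\top+2RR^\top$. On positive semidefinite matrices, the Frobenius norm is monotone and is at most the trace. Thus
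\[
\big(\E\langle Z,Z'\rangle^2\big)^{1/2}=\|\E ZZ^\top\|_F\le2\sqrt{kd}+4\sigma .
\]
By Markov's inequality, $|\langle Z,Z'\rangle|$ exceeds $32$ times this bound with probability at most $1/1024$. By Hoeffding's inequality, fewer than $L/500$ of the $L$ pairs exceed it, except with probability $e^{-cL}$.

\emph{Lower bound.} Suppose $Q\ge16\sqrt k$, so that $\sigma\ge\sqrt k\ge1$. The vector $Z$ is a sum of $M$ independent vectors of squared norm at most $|A|/(2kL)\le1/(2L)$. Each is therefore within $\sqrt{2/L}$ of its mean. Lemma~\ref{lem:anti}, with $b=\sqrt{2\sigma/L}\le\sigma$, gives $\Pr(|\langle Z,\nu\rangle|\ge\sigma/2)\ge1/11$. Also
\[
\E\|Z\|^2\le\sigma+\sum_{i\in A}\pi_i\le\sigma+3k\le4\sigma^2 .
\]
So with probability at least $1/22$, both $|\langle Z,\nu\rangle|\ge\sigma/2$ and $\|Z\|^2\le88\sigma^2$ hold.

Fix such a $Z$. Then $\langle Z,Z'\rangle$ has mean $\langle Z,\nu\rangle$, and its summands are within $\sigma\sqrt{176/L}\le\sigma/2$ of their means. A second use of Lemma~\ref{lem:anti} yields, unconditionally,
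\[
\Pr\big(|\langle Z,Z'\rangle|\ge\sigma/4\big)\ge1/242 .
\]
By Hoeffding's inequality, at least $L/500$ pairs reach $\sigma/4\ge Q/64$, except with probability $e^{-cL}$.
\end{proof}

\paragraph{The good event.} Let $\cN_0$ be the event that the following hold throughout the $T$ epochs.
\begin{enumerate}
\item[(N1)] $|\hat\mu_i-\mu_i|\le\sqrt{L/T_i}$ whenever $T_i\ge1$, and $|z_i-\mu_i^{\mathrm{off}}|\le\sqrt{L/N_i}$ for covered $i$.
\item[(N2)] In each epoch, $c_i\le2Mp_i^S+L$ and $Mp_i^S\le2c_i+L$ for all $i$.
\item[(N3)] At the start of each epoch $t$, $n_{k,i}\le2\sum_{s<t}\I\{i\in G_{s,k}\}p_i^{S_s}+L$ for all $k,i$.
\item[(N4)] Every audit satisfies \eqref{eq:audit}.
\end{enumerate}
For (N1), Hoeffding's lemma conditioned on $i\in\tau$ shows that $\exp(a\sum\xi_i-a^2T_i/8)$ is a supermartingale for every real $a$. Taking $a=\pm4\sqrt{L/n}$ bounds the failure probability at count $n$ by $2e^{-2L}$. The offline part is Hoeffding's inequality. Lemma~\ref{lem:count} gives (N2) and (N3). Since $c_i\ge2L$ on $A$, the inequalities in (N2) imply the hypothesis of Lemma~\ref{lem:audit}, which gives (N4). A union bound yields $\Pr(\cN_0^c)\le Cm^2T^2Le^{-cL}$.

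By (N1) and the flagging rule, on $\cN_0$ we have $\UCB_i\ge\mu_i$ and
\begin{equation}\label{eq:flag}
T_i\delta_i^2\le9L\ \text{ while $i$ is trusted},
\qquad
L<f_i\delta_i^2\le10L\ \text{ if $i$ is flagged}.
\end{equation}
The last inequality holds because the arm was still trusted at count $f_i-1$ and $\delta_i\le1$.

The next two lemmas show that $\theta_k$ is neither too large nor too small.

\begin{lemma}[Cost of the bonus]\label{lem:theta}
On $\cN_0$, in every epoch and for every $k\in\cK$,
\[
m\lambda_k\le C\big(\sqrt{mdT}/\rho+\Psi_\rho(\delta)\big)+mkL^3 .
\]
\end{lemma}

\begin{proof}
Put $\chi=\sum_{j\le k}\min\{1,\delta_{(j)}^2/\varepsilon_k^2\}$. By \eqref{eq:flag}, each arm counted in $F_k$ has $\delta_i^2>L/\bar n_k=\varepsilon_k^2/10$. Hence $\min\{k,F_k\}\le10\chi$. Each audited arm has $c_i\delta_i^2\le\min\{9L,\bar n_k\delta_i^2\}$, so $Q\le10L\chi$ in every audit. By (N4), $\theta_k\le C(\sqrt{kd}+\chi)$.

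We have $m\sqrt{kd}/(k\varepsilon_k)=\sqrt{mdT}/\rho$. Also $\Psi_\rho(\delta)=T\sum_{j\le K}\min\{\delta_{(j)},\varepsilon_j\}$, and $\varepsilon_j$ decreases in $j$. Therefore
\[
\frac{m\chi}{k\varepsilon_k}
\le\frac m{k\varepsilon_k^2}\sum_{j\le k}\min\{\varepsilon_k,\delta_{(j)}\}
=\frac T{\rho^2}\sum_{j\le k}\min\{\varepsilon_k,\delta_{(j)}\}
\le\Psi_\rho(\delta).\qedhere
\]
\end{proof}

\begin{lemma}[The audits control the undetected error]\label{lem:cert}
There is an event $\cN\subseteq\cN_0$ with $\Pr(\cN^c)\le1/(KT)$ on which the following holds at the start of every epoch $t\le T$, for every $k\in\cK$. If $H$ is a set of at most $k$ trusted arms, each with $\delta_i\ge\varepsilon_k$ and $n_{k,i}\ge kL^3/2$, then
\[
\sum_{i\in H}n_{k,i}\delta_i^2\le CL^2\theta_k .
\]
\end{lemma}

\begin{proof}
Fix $k\in\cK$ and a power of two $h$ with $\sqrt k<h\le k$. Call an epoch \emph{open} if $\theta_k<h$ at its start, that is, if $F_k<h$ and $W_k<h$. Since $F_k$ and $W_k$ never decrease, the open epochs form an initial segment.

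For an epoch $s$, write $p_i=p_i^{S_s}$. Let $H_s$ be the set of arms in $G_{s,k}$ that are trusted at its start and have $\delta_i\ge\varepsilon_k$. For these arms put $a_i=\max\{5kL,\,25L/\delta_i^2\}$, and define
\[
\phi_s(M)=\sum_{i\in H_s:\ Mp_i\ge5kL}\min\Big\{1,\frac{Mp_i}{a_i}\Big\},
\qquad
\kappa_s(M)=|\{i\in H_s:Mp_i\ge a_i\}| .
\]
Both functions are nondecreasing, and $\kappa_s\le\phi_s$. Give the epoch a credit
\[
Y_s=\begin{cases}
0&\text{if $s$ is not open},\\
1&\text{if $s$ is open and }\phi_s(M_s)\ge2h,\\
\kappa_s(M_s)/(2h)&\text{otherwise}.
\end{cases}
\]
Then $Y_s\in[0,1]$. Let $y_s$ be its mean over $M_s$, given the history and the oracle's output. Let $\cN$ be the part of $\cN_0$ on which the conclusion of Lemma~\ref{lem:count} holds for these credits, for all of the at most $K^2$ pairs $(k,h)$. For large $C_0$ we have $\Pr(\cN^c)\le1/(KT)$. We now work on $\cN$.

\emph{Step 1: the total credit is bounded.} By (N2), if $M_sp_i\ge5kL$ then $c_i\ge0.4M_sp_i\ge2kL$. In particular, an arm counted by $\kappa_s(M_s)$ has $c_i\delta_i^2\ge10L$. By \eqref{eq:flag}, it is flagged during block $0$. Again by \eqref{eq:flag}, any arm of $H_s$ that gets flagged has $f_i\le\bar n_k$. So the epoch increases $F_k$ by at least $\kappa_s(M_s)$.

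Suppose that $\phi_s(M_s)\ge2h$. If at least $h$ of the arms in this sum are flagged in block $0$, then $F_k\ge h$ afterwards. Otherwise, the arms that are still trusted contribute at least $h$ to the sum. They satisfy $2kL\le c_i\le9L/\delta_i^2\le\bar n_k$, so they lie in $A$. Each has
\[
c_i\delta_i^2\ge0.4M_sp_i\delta_i^2\ge10L\cdot M_sp_i/a_i .
\]
Thus $Q\ge10Lh\ge16\sqrt k$, and (N4) gives $W_k\ge h$ afterwards. In both cases no later epoch is open.

It follows that the open epochs before the last one have total credit less than $h/(2h)$. Hence $\sum_{s\le T}Y_s\le2$, and $\sum_{s\le T}y_s\le L+4$. Writing $y_s'=y_s+1/T$, we get
\begin{equation}\label{eq:credit}
\sum_{s\le T}y_s'\le2L .
\end{equation}

\emph{Step 2: undetected error earns expected credit.} Fix an open epoch $s$. Let $M^*$ be the smallest point in the support of \eqref{eq:M} with $\phi_s(M^*)\ge2h$, or $2^{J+1}$ if there is none. In the first case $y_s\ge\Pr(M_s\ge M^*)=1/M^*$. So in both cases $1/M^*\le y_s'$.

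Call $i\in H_s$ \emph{rare} in this epoch if $M^*p_i<10kL$, and \emph{frequent} otherwise. We claim that
\begin{equation}\label{eq:split}
p_i\le10kL\,y_s'\ \text{ for each rare }i,
\qquad
\sum_{i\text{ frequent}}\frac{p_i}{a_i}\le12h\,y_s' .
\end{equation}
The first claim is immediate. For the second, assume a frequent arm exists. Then $M^*/2$ is in the support, $\phi_s(M^*/2)<2h$, and every frequent arm appears in this sum. We split the frequent arms into two kinds.

An arm with $(M^*/2)p_i<a_i$ contributes $(M^*/2)p_i/a_i$ to $\phi_s(M^*/2)$. These arms therefore have $\sum p_i/a_i\le4h/M^*\le4hy_s'$.

For any other frequent arm, let $M^{(i)}\le M^*/2$ be the smallest support point with $M^{(i)}p_i\ge a_i$. Since $a_i>1$, we have $M^{(i)}<2a_i/p_i$. The event $M_s=M^{(i)}$ has probability at least $1/(2M^{(i)})\ge p_i/(4a_i)$, and on it the arm contributes $1/(2h)$ to $Y_s$. These arms therefore have $\sum p_i/a_i\le8hy_s$. This proves \eqref{eq:split}.

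\emph{Step 3: conclusion.} Consider the start of epoch $t$ and a set $H$ as in the statement. Let $h$ be the smallest power of two greater than the current $\theta_k$, so that $\sqrt k<h\le2\theta_k$. If $h>k$, then $n_{k,i}\le T_i$ and \eqref{eq:flag} give $\sum_{i\in H}n_{k,i}\delta_i^2\le9Lk\le18L\theta_k$.

Otherwise all earlier epochs are open for this $h$. An arm $i\in H$ was trusted in all of them, so it belonged to $H_s$ whenever it belonged to $G_{s,k}$. By (N3), \eqref{eq:credit} and the first part of \eqref{eq:split},
\[
\sum_{s<t:\ i\text{ frequent in }s}p_i^{S_s}\ \ge\ \frac{n_{k,i}-L}2-20kL^2\ \ge\ \frac{n_{k,i}}4 .
\]
Also $25L/\delta_i^2\ge n_{k,i}\ge5kL$ by \eqref{eq:flag}, so $a_i=25L/\delta_i^2$. Divide by $a_i$, sum over $H$, and use the second part of \eqref{eq:split}:
\[
\sum_{i\in H}\frac{n_{k,i}\delta_i^2}{100L}\le12h\sum_{s<t}y_s'\le24hL\le48L\theta_k .\qedhere
\]
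\end{proof}

\section{Proof of Theorem~\ref{thm:standard}}\label{app:standard}

Steps 1--3 apply to both versions. In the standard version, the only labeling allowed is $G_K=[m]$.

\paragraph{Step 1. Regret decomposition.}
Let $u_t(G)$ be the vector defined by a labeling $G$ in epoch $t$, and let $u_t$ be the one selected. Define the underestimation and the overestimation by
\[
U_t=\sup_S\min_G\sum_ip_i^S\big(\mu_i-u_t(G)_i\big)_+,
\qquad
O_t=\sum_ip_i^{S_t}(u_{t,i}-\mu_i)_+ .
\]
Both lie in $[0,K]$. Applying Conditions~\ref{cond:mono} and~\ref{cond:tpm} to the coordinatewise minimum and maximum of $u$ and $\mu$ gives
\[
-B\sum_ip_i^S(\mu_i-u_i)_+\le r_S(u)-r_S(\mu)\le B\sum_ip_i^S(u_i-\mu_i)_+ .
\]
Let $I_t$ indicate that the oracle meets its approximation guarantee in epoch $t$. If it does, then
\[
r_{S_t}(\mu)+BO_t\ge r_{S_t}(u_t)\ge\alpha\max_G\opt(u_t(G))\ge\alpha\opt(\mu)-BU_t .
\]
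Hence $I_t\Delta_{S_t}\le B(U_t+O_t)$.

Condition on the history before epoch $t$. Rewards are nonnegative and $I_t=1$ with probability at least $\beta$. So the conditional mean of $\alpha\beta\opt(\mu)-r_{S_t}(\mu)$ is at most that of $I_t\Delta_{S_t}$. The number of rounds of the epoch that fall within the horizon is a function of $M_t$, which is independent of the oracle's output. Its mean is at most $(2L+1)(J/2+1)\le3L^2$. Therefore
\begin{equation}\label{eq:decomp}
\Reg(T)\le3L^2\sum_{t=1}^T\E[I_t\Delta_{S_t}]\le3BL^2\sum_{t=1}^T\E[U_t+O_t].
\end{equation}

\paragraph{Step 2. Underestimation.}
Work on $\cN$. Since $\UCB_i\ge\mu_i$, only trusted arms are underestimated, and each by at most $\delta_i$. We claim that for each $k\in\cK$ and each set $H$ of at most $k$ trusted arms,
\begin{equation}\label{eq:under}
\sum_{i\in H}(\mu_i-w_i^k)_+\le CL^2k\varepsilon_k .
\end{equation}
The arms with $\delta_i<\varepsilon_k$ contribute at most $k\varepsilon_k$. Any other arm with a positive term has $n_{k,i}+1>\lambda_k/\delta_i\ge kL^3$, and so $n_{k,i}\ge kL^3/2$. By the AM--GM inequality, its term is at most
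\[
\delta_i-\frac{\lambda_k}{n_{k,i}+1}\le\frac{(n_{k,i}+1)\delta_i^2}{4\lambda_k}\le\frac{n_{k,i}\delta_i^2}{2\lambda_k}.
\]
Lemma~\ref{lem:cert} and $\lambda_k\ge\theta_k/(k\varepsilon_k)$ now give \eqref{eq:under}.

\paragraph{Step 3. Overestimation.}
Let $\tau_t$ be the triggered set in the first round of epoch $t$, and put $\hat O_t=\sum_{i\in\tau_t}(u_{t,i}-\mu_i)_+\in[0,K]$. Then $\E\hat O_t=\E O_t$. On $\cN$ we have
\begin{align}
(u_{t,i}-\mu_i)_+&\le3\sqrt{L/(T_i+1)}&&\text{for every arm},\label{eq:over1}\\
(u_{t,i}-\mu_i)_+&\le2\delta_i+\sum_{k\in\cK}\frac{\I\{i\in G_{t,k}\}\lambda_k}{n_{k,i}+1}&&\text{for every covered arm}.\label{eq:over2}
\end{align}
The first bound follows from $u_{t,i}\le\UCB_i$ and (N1). The second is immediate for a trusted arm. For a flagged arm it follows from $\UCB_i-\mu_i\le2\sqrt{L/f_i}\le2\delta_i$.

Let $x_i=|\{t\le T:i\in\tau_t\}|$, so that $x_i\le T$ and $\sum_ix_i\le KT$. At the start of the $j$-th epoch counted by $x_i$ we have $T_i\ge j-1$. Summing \eqref{eq:over1} therefore gives
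\begin{equation}\label{eq:crude}
\sum_t\hat O_t\le6\sum_i\sqrt{Lx_i}\le6\sqrt{LmKT}.
\end{equation}
Each time a bonus term in \eqref{eq:over2} enters $\hat O_t$, its counter $n_{k,i}$ increases. Since $\sum_{j\le T}1/j\le L$, combining \eqref{eq:over1} and \eqref{eq:over2} gives
\[
\sum_t\hat O_t\le6\sqrt L\sum_{i\text{ covered}}\min\{x_i\delta_i,\sqrt{x_i}\}
+6\sqrt L\sum_{i\text{ not covered}}\sqrt{x_i}
+L\sum_{k\in\cK}m\max_{t\le T}\lambda_k .
\]

We bound the three sums in turn. In the first, the $K$ arms with the largest $\delta_i$ contribute at most $\sum_{j\le K}\min\{T\delta_{(j)},\sqrt T\}\le\Psi_\rho(\delta)$. The other arms contribute at most $\min\{KT\delta_{(K)},\sqrt{mKT}\}\le\Psi_\rho(\delta)$. For the second, the definition of $\tau_*$ shows that at most $2KT/\tau_*$ arms are not covered. By Cauchy--Schwarz, this sum is at most $KT\sqrt{2/\tau_*}$. For the third, use Lemma~\ref{lem:theta} with $|\cK|\le L$ and $\sum_{k\in\cK}k\le3K$. Altogether, on $\cN$,
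\begin{equation}\label{eq:over}
\sum_t\hat O_t\le CL^2\Big(\Psi_\rho(\delta)+\frac{KT}{\sqrt{\tau_*}}+\frac{\sqrt{mdT}}\rho\Big)+3mKL^4 .
\end{equation}
By (N1), $\delta_i\le V_i+\sqrt{2L/\tau_*}$ for every $i$. Hence
\begin{equation}\label{eq:deltaV}
\Psi_\rho(\delta)\le\Psi_\rho(V)+KT\sqrt{2L/\tau_*},
\qquad
\Phi_\rho(\delta)\le\Phi_\rho(V)+KT\sqrt{2L/\tau_*}.
\end{equation}
The event $\cN^c$ contributes at most $1$ to each of $\E\sum_tU_t$ and $\E\sum_t\hat O_t$.

\paragraph{Step 4. The standard version.}
For any $S$, apply \eqref{eq:under} with $k=K$ to the trusted arms of $\tilde S$. Together with the bound $\delta_i$ on each term, this gives $TU_t\le CL^2\Phi_\rho(\delta)$ on $\cN$. Insert this, \eqref{eq:over} and \eqref{eq:deltaV} into \eqref{eq:decomp}, and use $\Psi_\rho\le2\Phi_\rho$. This proves \eqref{eq:main}.

For \eqref{eq:safe}, note that $U_t\le\bar U:=CL^2\rho\sqrt{mK/T}$ on $\cN$. By \eqref{eq:decomp} and \eqref{eq:crude},
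\[
\Reg(T)\le CL^4\rho B\sqrt{mKT}.
\]
If $\Delta_{\min}<2B\bar U$, the right side is at most $CL^6\rho^2B^2mK/\Delta_{\min}$, as required.

Suppose instead that $\Delta_{\min}\ge2B\bar U$. On $\cN$, whenever $I_t\Delta_{S_t}>0$ we have $\Delta_{\min}\le\Delta_{S_t}\le2BO_t$. Hence $I_t\Delta_{S_t}\le4B^2O_t^2/\Delta_{\min}$ on $\cN$. By Cauchy--Schwarz and \eqref{eq:over1},
\[
\sum_t\E O_t^2\le K\,\E\sum_t\sum_{i\in\tau_t}(u_{t,i}-\mu_i)_+^2\le K(9mL^2+1).
\]
Outside $\cN$ we use $I_t\Delta_{S_t}\le2BK$. Then \eqref{eq:decomp} gives $\Reg(T)\le CL^4B^2mK/\Delta_{\min}+6BL^2$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:profile}}

By Steps 1--3 of Appendix~\ref{app:standard}, it suffices to show that $TU_t\le CL^2\Psi_\rho(\delta)$ on $\cN$.

If $\delta_{(j)}\le\varepsilon_j$ for all $j\le K$, then $TU_t\le T\sum_{j\le K}\delta_{(j)}=\Psi_\rho(\delta)$. Otherwise, let $s\le K$ be the largest index with $\delta_{(s)}>\varepsilon_s$. Each of the first $s$ terms of $\Psi_\rho(\delta)$ is at least $T\varepsilon_s$. Choose $k\in\cK$ with $s\le k\le2s$. Then
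\[
Tk\varepsilon_k\le\sqrt2\,Ts\varepsilon_s\le\sqrt2\,\Psi_\rho(\delta).
\]

Given an action $S$, let $G_k$ consist of the $k$ trusted arms of $\tilde S$ with the largest $\delta_i$, or all of them if there are fewer. Leave the other sets of the labeling empty. By \eqref{eq:under}, the arms in $G_k$ contribute at most $CL^2k\varepsilon_k$ to the underestimation of $S$. The other trusted arms of $\tilde S$ contribute at most $\sum_{k<j\le K}\delta_{(j)}$. This sum is at most $\Psi_\rho(\delta)/T$, since $\delta_{(j)}\le\varepsilon_j$ for $s<j\le K$. Taking the supremum over $S$ proves the claim. \qed

\section{Lower Bounds for Unknown Bias}

Both parts of Theorem~\ref{thm:lower} are trivial if $V_{(s)}=0$, so assume $V_{(s)}>0$. Arms not mentioned in a construction are unbiased and belong to no action.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

This part is a direct sum of the construction of \citet{auer2002}. Form $s$ groups of $n=\lfloor m/s\rfloor\ge3$ independent arms. An action takes one arm from each group. All offline means are $1/2$. Online, one uniformly chosen arm in each group has mean $1/2+v$, independently across groups, where $v=\frac18\min\{V_{(s)},\sqrt{n/T}\}$. The other means stay at $1/2$. Every such instance lies in $\mathcal P(V,1)$.

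Fix a group and the raised arms of all other groups. Let $P_i$ be the law of the interaction when arm $i$ of this group is raised, and $P_0$ the law when none is. Let $T_i$ be the final number of plays of arm $i$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le4v^2\E_0T_i$. By the inequalities of Pinsker and Jensen,
\[
\frac1n\sum_i\E_iT_i\le\frac Tn+Tv\sqrt{\frac{2T}n}\le\frac{2T}3 .
\]
Each group thus contributes at least $vT/3$ to the average regret. Since $n\ge m/(2s)$, the total $svT/3$ is at least $c_*\min\{sTV_{(s)},\sqrt{msT}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\paragraph{Step 1. The action set.}
Put $q=\lfloor s/d\rfloor$, $s'=qd\in[s/2,s]$ and $g_0=\lfloor m/s'\rfloor-2$. Since $m\ge3s'$, we have $g_0\ge\max\{1,m/(4s')\}$. Let
\[
v=\min\Big\{\frac{V_{(s)}}2,\ \rho\sqrt{\frac m{sT}}\Big\},\qquad\Delta=\frac{s'v}4 .
\]
There are $s'$ safe arms of mean $1/2+v/4$ and $s'$ filler arms of mean $1/2$. There are also $g_0$ groups, each made of $q$ bundles of $d$ arms. Arms in one bundle have identical outcomes. Bundles, safe arms and filler arms are mutually independent, so the dependence number is at most $d$.

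One action consists of the safe arms. For each group and each nonempty set of its bundles, there is an action consisting of those bundles, padded with filler arms to size $s'$. We say that such an action \emph{visits} the group.

\paragraph{Step 2. The instances.}
In the null instance, every bundle has mean $1/2$. The offline distribution always equals the null distribution, so the null instance lies in $\mathcal P(0,d)\subseteq\mathcal P(V,d)$. In it, every visit costs regret $\Delta$.

For a group $g$ and $\sigma\in\{\pm1\}^q$, the alternative $(g,\sigma)$ changes the online mean of the $j$-th bundle of $g$ to $1/2+\sigma_jv$. It lies in $\mathcal P(V,d)$. Call $\sigma$ \emph{good} if at least half of its entries are positive. At least half of all $\sigma$ are good. For a good $\sigma$, taking the positive bundles earns at least $s'/2+2\Delta$. Every round that does not visit $g$ then costs regret at least $\Delta$.

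\paragraph{Step 3. Few visits cannot detect the shift.}
Let $x=\min\{T/2,\,1/(6v^2\sqrt q)\}$ and $n=\lfloor x\rfloor$. Let $E_g$ be the event that group $g$ is visited at most $x$ times. Draw in advance the outcomes of all $q$ bundles of $g$ for each successive visit. Then $E_g$ is determined by the first $n$ of these vectors, together with independent randomness that has the same law under the null and under every $(g,\sigma)$.

Compare the null law of these $n$ vectors with their mixture over uniform $\sigma$. Encode the outcomes as signs $\zeta_{\ell j}$. The likelihood ratio is $\E_\sigma\prod_{\ell\le n,\,j\le q}(1+2v\sigma_j\zeta_{\ell j})$. With $\sigma'$ an independent copy of $\sigma$, the chi-square divergence satisfies
\[
1+\chi^2=\E_{\sigma,\sigma'}\prod_{j=1}^q(1+4v^2\sigma_j\sigma_j')^n
\le\cosh(4nv^2)^q\le e^{8qn^2v^4}\le e^{2/9}\le\frac54 .
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. Hence
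\[
\E_\sigma P_{g,\sigma}(E_g)\ge P_{\mathrm{null}}(E_g)-1/4 .
\]

\paragraph{Step 4. Summary.}
Suppose first that $P_{\mathrm{null}}(E_g)\ge7/8$ for some $g$. Then $\E_\sigma P_{g,\sigma}(E_g)\ge5/8$, so some good $\sigma$ has $P_{g,\sigma}(E_g)\ge1/8$. The regret on this alternative is at least $T\Delta/16$.

Otherwise, under the null, each group is visited more than $x$ times with probability greater than $1/8$. The null regret is then at least $g_0x\Delta/8$. If $x=T/2$, this is again at least $T\Delta/16$. If $x<T/2$, it is at least
\[
\frac{m}{768\,v\sqrt q}\ge\frac{\sqrt{mdT}}{768\,\rho},
\]
which contradicts the hypothesis on $\cR_\cA(0,d)$. We conclude that
\[
\cR_\cA(V,d)\ge\frac{T\Delta}{16}\ge\frac{sTv}{128}\ge\frac1{256}\min\{sTV_{(s)},\rho\sqrt{msT}\},
\]
which proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:complete}}

Let $R=\cR_\cA(0,1)+1$ and $\rho=\max\{1,c_*\sqrt{mT}/R\}$. This choice does not depend on $V$. For every $V$,
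\[
\sqrt{mT}/\rho\le R/c_*\le(\cR_\cA(V,1)+1)/c_* .
\]
Apply Theorem~\ref{thm:lower}(a) if $\rho=1$, and Theorem~\ref{thm:lower}(b) with $d=1$ otherwise. In both cases, $\cR_\cA(V,1)\ge c_*\min\{sTV_{(s)},\rho\sqrt{msT}\}$ for every $s\le K$. Therefore
\[
\Psi_\rho(V)=\sum_{s=1}^K\frac1s\min\{sTV_{(s)},\rho\sqrt{msT}\}\le\frac{1+\log K}{c_*}\,\cR_\cA(V,1).
\]
Finally, $\tau_*\ge T^2$ gives $KT/\sqrt{\tau_*}\le K$. Since $\Psi_\rho$ is monotone in the bias profile, Theorem~\ref{thm:profile} completes the proof. \qed

\end{document}
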